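\documentclass{amsart}
\usepackage{amsmath,amssymb,stmaryrd}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}

\newcommand{\rf}{\sqsubset}
\newcommand{\chk}{\Leftarrow}
\newcommand{\syn}{\Rightarrow}
\newcommand{\hs}{\mathbin{::}}
\newcommand{\wh}{\widehat}
\newcommand{\nm}[1]{\mathit{#1}}
\newcommand{\type}{\mathsf{type}}
\newcommand{\pt}{\mathrm{pt}}
\newcommand{\test}{\mathrm{test}}
\newcommand{\gen}{\mathrm{gen}}
\newcommand{\cert}{\mathrm{cert}}
\newcommand{\pack}{\mathrm{pack}}
\newcommand{\Val}{\mathrm{Val}}
\newcommand{\Sub}{\mathrm{Sub}}
\newcommand{\val}{\mathit{val}}
\newcommand{\vac}{\mathit{vac}}
\newcommand{\vaci}{\mathit{vac/i}}
\newcommand{\ans}{\mathit{ans}}
\newcommand{\den}[1]{\llbracket #1\rrbracket}
\newcommand{\up}{{\uparrow}}

\title[Refinement Types in Pure LF]{Refinement Types in Pure LF:\\
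An Interpretation by Vacuous Abstraction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Lovas and Pfenning interpreted LF with refinement types in an extension of
LF by proof irrelevance, products and a unit type. We give an interpretation
in LF itself. Every sort becomes a predicate that, in the translated context,
has exactly one proof for a term of that sort and no proof for any other
well-typed term. The terms of a sort therefore correspond bijectively to the
inhabitants of an LF type. This holds for all signatures, contexts and sorts.

The bijection commutes with substitution for variables of shallow sorts,
which include all refinements of first-order types. For other variables it
does so after a change of parameters in the translated context. On contexts
of variables of atomic type, the interpretation is a full and faithful
functor. Uniqueness is impossible in LF when sort assumptions are simply
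added as hypotheses. We obtain it by representing truth as the vacuity of a
$\lambda$-abstraction.
\end{abstract}

\maketitle

\section{Introduction}

The logical framework LF \cite{HHP93} represents a deductive system by a
signature. A representation is adequate when the canonical terms of certain
types correspond one-to-one to the objects represented, in a way that
respects substitution. Often one wants to single out some of these objects,
such as the values among the expressions of a language. The system LFR of
Lovas and Pfenning \cite{LP10} does this with \emph{sorts}, which refine the
types of LF and admit intersection and inclusion. Their introductory example
separates the even numbers from the odd ones.
\[
\begin{array}{l}
\nm{nat}:\type.\qquad z:\nm{nat}.\qquad \nm{succ}:\nm{nat}\to\nm{nat}.\\
\nm{even}\rf\nm{nat}.\qquad \nm{odd}\rf\nm{nat}.\\
z\hs\nm{even}.\qquad
\nm{succ}\hs(\nm{even}\to\nm{odd})\wedge(\nm{odd}\to\nm{even}).
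\end{array}
\]

The central theorem of \cite{LP10} is a sound and complete interpretation of
sorts as predicates. It turns sorting derivations into proofs. A term can
have several derivations, and the resulting proofs occur inside dependent
types, where they must be identified. The target of the interpretation is
therefore LF with proof irrelevance \cite{Pfe01}, further extended by
products and a unit type. Even there the proofs of a predicate are not
unique, so a term paired with a proof represents an element of a subset only
if that proof is also made irrelevant.

We show that pure LF suffices, and that proofs can be made unique. Our
interpretation attaches to each term a \emph{value}, which is a function with
one argument for each sort constant. The term has a sort when its value
ignores the corresponding argument. Given a new type $o$ with a constant
$\star$ and a binary operation $\cdot$, the example becomes
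\[
\begin{array}{l}
\val:\nm{nat}\to(o\to o\to o)\to\type.\\
\wh z:\val\ z\ (\lambda w_1.\lambda w_2.\ \star\cdot w_2).\\
\wh{\nm{succ}}:\Pi x.\,\Pi v.\ \val\ x\ v\to
  \val\ (\nm{succ}\ x)\ (\lambda w_1.\lambda w_2.\ (v\star w_1)\cdot(v\ w_2\,\star)).
\end{array}
\]
A number is even when its value ignores $w_1$, and odd when it ignores $w_2$.
The assumption $x\hs\nm{even}$ becomes
\[
x:\nm{nat},\qquad g:o\to o,\qquad
\wh x:\val\ x\ (\lambda w_1.\lambda w_2.\ g\ w_2).
\]
Each constant has a single proof constructor, so a proof involves no choices.
The choices in a sorting derivation are absorbed by composition of functions:
$f\circ g$ ignores its argument exactly when $f$ or $g$ does.

In general we translate a signature $\Sigma$ and a context $\Gamma$ of LFR to
an LF signature $\wh\Sigma$ and context $\wh\Gamma$, and a sort $S$ to a
predicate $\wh S(-)$. We prove the following.
\begin{enumerate}
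\item For every well-typed $N$, the type $\wh S(N)$ has exactly one
inhabitant in $\wh\Gamma$ if $N$ has sort $S$, and none otherwise
(Theorem~\ref{thm:main}). There is no restriction on $\Sigma$, $\Gamma$ or
$S$. Hence the terms of sort $S$ are in bijection with the inhabitants of an
LF type (Corollary~\ref{cor:subset}).
\item The bijection commutes with substitution (Theorem~\ref{thm:comp}). For
variables of \emph{shallow} sorts, which include all refinements of
first-order types, this holds between the contexts $\wh\Gamma$ themselves.
For other variables, the value assigned to the variable in the translated
context must be allowed to vary.
\item On \emph{flat} contexts, which include all contexts of variables of
atomic type, the interpretation is a full and faithful functor from LFR
substitutions to LF substitutions (Theorem~\ref{thm:embed}). The signature is
again arbitrary.
\end{enumerate}
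Our translation of contexts differs from that of \cite{LP10}, where a sort
assumption becomes an additional hypothesis. Some change is necessary:
Proposition~\ref{prop:obstruction} shows that no interpretation of that form
has unique proofs in LF.

LFR has been developed further by Lovas \cite{Lov10} and by Gaulin and
Pientka \cite{GP23}. Hondet and Blanqui \cite{HB21} encode the related notion
of predicate subtyping in a framework with rewriting, which supplies the
irrelevance. We know of no earlier interpretation of LFR in pure LF with
unique proofs. Several of our tools are known. Relating a term to its value
is a syntactic logical relation, as in \cite{BJP12,RS13}. Recognizing
$\lambda$-terms by intersection types and finite models is studied by Salvati
\cite{Sal09}, and our points and tests are syntactic versions of the step
functions of such models. Hillebrand and Kanellakis \cite{HK96} and Moreau
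and Nguy\~{\^e}n \cite{MN24} run such recognizers inside the simply typed
$\lambda$-calculus, on closed terms and with Church Booleans. Boolean tests
are also the usual source of unique membership proofs in type theories with
inductive types, through Hedberg's theorem \cite{Hed98}. Finally, expressing
non-occurrence by a vacuous abstraction is familiar from higher-order
patterns \cite{Mil91} and from LF encodings such as Crary's \cite{Cra10}.
What is new here is the use of vacuity as a truth value, with a disjunction
that works on open terms, and the resulting theorems about LFR.

We first recall LFR (Section~\ref{sec:system}) and show that sort checking of
well-typed terms does not depend on type indices (Section~\ref{sec:skel}). We
then develop the calculus of values (Section~\ref{sec:vac}), define the
interpretation and prove it correct (Section~\ref{sec:interp}), and close
with its costs and an open question (Section~\ref{sec:concl}).

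\section{System and Examples}\label{sec:system}

We follow \cite[Appendix A]{LP10}. Terms, types and sorts are given by
\[
\begin{array}{ll}
R::=c\mid x\mid R\,N &\quad N,M::=R\mid\lambda x.N\\
P::=a\mid P\,N &\quad A,B::=P\mid\Pi x{:}A.\,B\\
Q::=s\mid Q\,N &\quad S,T::=Q\mid\Pi x{\hs}S{\rf}A.\,T\mid\top\mid S\wedge T.
\end{array}
\]
A signature declares type families $a:K$, constants $c:A$, sort constants
$s\rf a$, at most one sort $c\hs S$ for each constant, and inclusions
$s\le s'$ between sort constants refining the same family. We also write
$\le$ for the reflexive and transitive closure of the inclusions. A context
declares variables $x\hs S\rf A$. Erasing all sort information gives an LF
signature $\Sigma^*$ and context $\Gamma^*$. The sorting rules are as follows.
\begin{gather*}
\frac{c\hs S\in\Sigma}{\Gamma\vdash c\syn S}\qquad
\frac{x\hs S\rf A\in\Gamma}{\Gamma\vdash x\syn S}\qquad
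\frac{\Gamma\vdash R\syn S_1\wedge S_2}{\Gamma\vdash R\syn S_i}\ (\wedge\text{-E})
\\[1ex]
\frac{\Gamma\vdash R\syn\Pi x{\hs}S{\rf}A.\,T\quad\Gamma\vdash N\chk S}
     {\Gamma\vdash R\,N\syn[N/x]T}\ (\Pi\text{-E})\qquad
\frac{\Gamma\vdash R\syn t\,\vec M\quad t\le s}
     {\Gamma\vdash R\chk s\,\vec M}\ (\text{switch})
\\[1ex]
\frac{\Gamma,x\hs S\rf A\vdash N\chk T}
     {\Gamma\vdash\lambda x.N\chk\Pi x{\hs}S{\rf}A.\,T}\ (\Pi\text{-I})\qquad
\frac{}{\Gamma\vdash N\chk\top}\qquad
\frac{\Gamma\vdash N\chk S\quad\Gamma\vdash N\chk T}{\Gamma\vdash N\chk S\wedge T}
\end{gather*}
Only well-typed terms are sort-checked. We say that $N$ \emph{has sort} $S$
in $\Gamma$, for $S$ refining $A$, if $\Gamma^*\vdash N\chk A$ and
$\Gamma\vdash N\chk S$.

Refinement is the least relation such that
\begin{itemize}
\item $s\,\vec M\rf a\,\vec M$ if $s\rf a$ is declared;
\item $(\Pi x{\hs}S{\rf}A.\,T)\rf(\Pi x{:}A.\,B)$ if $S\rf A$ and $T\rf B$;
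\item $\top\rf A$, and $S\wedge T\rf A$ if $S\rf A$ and $T\rf A$.
\end{itemize}
The formation judgment $\Gamma\vdash S\rf A$ of LFR implies $S\rf A$. It also
checks the sorts of the indices $\vec M$, a point we return to in
Section~\ref{sec:formation}. We fix a well-formed signature $\Sigma$. Of
contexts and sorts we assume only that their underlying LF contexts and types
are well formed and that every sort refines its type. This covers all
well-formed LFR contexts and sorts.

We use the standard metatheory of canonical LF \cite{WCPW02,HL07}. Typing is
preserved by weakening, by exchange of independent declarations and by
hereditary substitution of well-typed terms. The $\eta$-expansion of a
variable or constant has its declared type. Hereditary substitution computes
the long $\beta$-normal form of ordinary substitution. Accordingly, a simply
typable expression that is not canonical abbreviates its canonical form, and
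equality of expressions is $\beta\eta$-equality.

An \emph{LF substitution} $\Psi\vdash\theta:\Psi'$ assigns to each $y:A$ in
$\Psi'$ a term with $\Psi\vdash\theta(y)\chk A\theta$. An \emph{LFR
substitution} $\Gamma\vdash\theta:\Delta$ is an LF substitution
$\Gamma^*\vdash\theta:\Delta^*$ such that $\Gamma\vdash\theta(y)\chk S\theta$
for each $y\hs S\rf A$ in $\Delta$.

Besides the natural numbers, we will use one more example, a ``parallel or'':
\[
\iota:\type.\qquad t\rf\iota.\qquad \nm{or}:\iota\to\iota\to\iota.\qquad
\nm{or}\hs(t\to\top\to t)\wedge(\top\to t\to t).
\]
The term $\nm{or}\ x\ y$ has sort $t$ as soon as either variable does. If
both do, it has two derivations, and the interpretation of \cite{LP10} maps
them to different proofs.

\section{Sort Checking without Dependencies}\label{sec:skel}

A sort has the same indices as the type it refines. Once a term is known to
be well typed, these indices should carry no further information. We now make
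this precise.

Erasing the indices of a type $A$ gives a simple type $A^-$, of the form
$\alpha=\alpha_1\to\dots\to\alpha_n\to a$. A \emph{skeleton} $\sigma$ over
$\alpha$ is a finite list of \emph{clauses} $(\sigma_1,\dots,\sigma_n;s)$,
where $\sigma_i$ is a skeleton over $\alpha_i$ and $s\rf a$. We call $s$ the
\emph{result} of the clause. A sort $S\rf A$ has a skeleton $|S|$ over $A^-$:
\begin{align*}
|s\,\vec M|&=[(\,;s)] &
|\Pi x{\hs}S{\rf}A.\,T|&=[\,(|S|,\vec\sigma;s)\mid(\vec\sigma;s)\in|T|\,]\\
|\top|&=[\,] & |S\wedge T|&=|S|\text{ followed by }|T|.
\end{align*}
If $S\rf A$, every index in $S$ also occurs at the corresponding place in
$A$. Hence $S\theta$ is defined whenever $A\theta$ is, and then
$S\theta\rf A\theta$ and $|S\theta|=|S|$.

Let $\gamma$ assign skeletons to variables. We extend it to constants by
$\gamma(c)=|c|$, where $|c|$ is the skeleton of the declared sort of $c$, or
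the empty list if there is none. A context $\Gamma$ gives an assignment
$|\Gamma|$. For a canonical term
$N=\lambda x_1\dots\lambda x_n.\,h\,N_1\dots N_m$, define
$\gamma\vdash N:\sigma$ by recursion on $N$ to mean:
\begin{quote}
for every clause $(\vec\sigma;s)\in\sigma$, with
$\gamma'=\gamma,\vec x{:}\vec\sigma$, there is a clause
$(\vec\tau;t)\in\gamma'(h)$ such that $t\le s$ and
$\gamma'\vdash N_j:\tau_j$ for all $j$.
\end{quote}

\begin{lem}[Skeletons]\label{lem:skel}
Suppose $\Gamma^*\vdash N\chk A$ and $S\rf A$. Then $\Gamma\vdash N\chk S$ if
and only if $|\Gamma|\vdash N:|S|$.
\end{lem}

\begin{proof}
By induction on $N$, and for fixed $N$ on $S$. The cases of $\top$ and
$\wedge$ are immediate, since a single rule applies on the left and the right
side is a conjunction over clauses. If $S=\Pi x{\hs}S_1{\rf}A_1.\,S_2$, then
$N=\lambda x.N'$ and only $\Pi$-I applies. The right side unfolds to the same
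condition as $|\Gamma|,x{:}|S_1|\vdash N':|S_2|$, so the induction hypothesis
applies.

There remains $S=s\,\vec M$, where $A=a\,\vec M$ and $N=h\,N_1\dots N_m$. Let
$B_j$ be the LF type of $R_j=h\,N_1\dots N_j$. Let $C_j$ be the set of all
$(\tau_{j+1},\dots,\tau_m;t)$ for which some clause
$(\tau_1,\dots,\tau_m;t)\in|\Gamma|(h)$ has $|\Gamma|\vdash N_i:\tau_i$ for
all $i\le j$. We claim that the sorts synthesized by $R_j$ refine $B_j$, and
that their clauses are exactly the members of $C_j$.

This is clear for $j=0$. Suppose it holds for $j<m$, and write
$B_j=\Pi y{:}B.\,B'$. The sorts of $R_j$ are closed under $\wedge$-E, so every
member of $C_j$ is a clause of a synthesized sort of the form
$\Pi y{\hs}U{\rf}B.\,U'$. Rule $\Pi$-E applies to such a sort exactly when
$\Gamma\vdash N_{j+1}\chk U$. By the outer induction hypothesis, this means
$|\Gamma|\vdash N_{j+1}:|U|$. The rule then yields $[N_{j+1}/y]U'$, which
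refines $B_{j+1}$ and has skeleton $|U'|$. All sorts of $R_{j+1}$ arise from
these by $\wedge$-E, which preserves refinement and adds no clauses. This
proves the claim.

Since $B_m=a\,\vec M$, the atomic sorts synthesized by $N$ are exactly the
$t\,\vec M$ with $(\,;t)\in C_m$. So switch applies exactly when one such $t$
satisfies $t\le s$, which is the definition of $|\Gamma|\vdash N:|S|$.
\end{proof}

\section{Vacuous Abstraction}\label{sec:vac}

\subsection{An Obstruction}

We begin by explaining why the direct approach cannot give unique proofs. The
reason is a stability property of LF, in the spirit of Berry \cite{Ber78}.

\begin{prop}[Obstruction]\label{prop:obstruction}
Let $B$ be an LF type in a context $\Psi$, and let $\Psi,\Psi_1$ and
$\Psi,\Psi_2$ be extensions of $\Psi$ by disjoint sets of variables. If $B$
is inhabited in both extensions and has at most one inhabitant in
$\Psi,\Psi_1,\Psi_2$, then $B$ is inhabited in $\Psi$.
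\end{prop}

\begin{proof}
By weakening, the two inhabitants are equal. Their free variables therefore
lie in $\Psi$. A canonical typing derivation consults the context only at the
free variables of the term, so this term has type $B$ in $\Psi$.
\end{proof}

Suppose an interpretation in LF translates $x\hs\top,\,y\hs\top$ to $\Psi$
and expresses the assumptions $x\hs t$ and $y\hs t$ by adding hypotheses
$\Psi_1$ and $\Psi_2$. Suppose it expresses that $\nm{or}\ x\ y$ has sort $t$
by one type $B$ over $\Psi$. Soundness makes $B$ inhabited in $\Psi,\Psi_1$
and in $\Psi,\Psi_2$, and completeness makes it empty in $\Psi$. So proofs
cannot be unique.

We will instead express a stronger assumption by \emph{instantiating} a
variable, in a way that erases part of a term.

\subsection{Values}

\emph{Index types} are the simple types over one base type $o$. \emph{Index
terms} are the simply typed $\lambda$-terms over the constants $\star:o$ and
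$(\cdot):o\to o\to o$, taken up to $\beta\eta$-equality. They may have free
variables.

A \emph{condition} is an index term $f:o\to o$. It \emph{holds} if a fresh
variable $w$ does not occur in the normal form of $f\,w$. Equivalently,
$f=\lambda w.u$ with $w$ not free in $u$, and then necessarily $u=f\,\star$.
If a condition holds, so do all its substitution instances. Define
\[
f\sqcap g=\lambda w.\,(f\,w)\cdot(g\,w),\qquad\qquad
f\sqcup g=\lambda w.\,f\,(g\,w).
\]
We extend both operations to lists by nesting to the right. On the empty
list, $\sqcap$ gives $\lambda w.\star$, which holds, and $\sqcup$ gives
$\lambda w.w$, which does not.

Let $s_1,\dots,s_k$ be the sort constants refining a family $a$. The index
types of \emph{values} are
\[
V_a=\underbrace{o\to\dots\to o}_{k}\to o,\qquad
V_{\alpha\to\beta}=V_\alpha\to V_\beta,\qquad V_A=V_{A^-}.
\]
We label the $k$ arguments of a value $v:V_a$ by the sort constants. The
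condition $v.s$ is $\lambda w.\,v\star\dots\star w\star\dots\star$, with $w$
in position $s$. Thus $v.s$ holds exactly when $v$ ignores its argument in
position $s$. Conversely, conditions $f_s$ for $s\rf a$ form a value
\[
\langle f_s\rangle_{s\rf a}=\lambda w_{s_1}\dots\lambda w_{s_k}.\,
(f_{s_1}w_{s_1})\cdot(\,\cdots\,\cdot(f_{s_k}w_{s_k})),
\]
which is $\star$ if $k=0$.

\begin{lem}[Connectives]\label{lem:conn}
The condition $f\sqcap g$ holds iff both $f$ and $g$ hold. The condition
$f\sqcup g$ holds iff at least one of them holds. The condition
$\langle f_s\rangle_{s\rf a}.t$ holds iff $f_t$ holds.
\end{lem}

\begin{proof}
The first and last claims can be read off the normal forms. For the second,
substituting at type $o$ creates no redex. So the normal form of $f\,(g\,w)$
is that of $f\,w'$, with the normal form of $g\,w$ in place of $w'$. It
contains $w$ iff the former contains $w'$ and the latter contains $w$.
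\end{proof}

For a skeleton $\sigma$ over $\alpha=\alpha_1\to\dots\to\alpha_n\to a$, we
define two closed index terms by recursion on $\alpha$: a \emph{point}
$\pt_\sigma:V_\alpha$ and a \emph{test} $\test_\sigma:V_\alpha\to o\to o$.
\begin{align*}
\pt_\sigma&=\lambda v_1\dots\lambda v_n.\
 \Bigl\langle\ \bigsqcup_{(\vec\sigma;t)\in\sigma,\ t\le s}\ \
 \bigsqcap_{i=1}^n\test_{\sigma_i}\,v_i\Bigr\rangle_{s\rf a}\\
\test_\sigma&=\lambda v.\ \bigsqcap_{(\vec\sigma;t)\in\sigma}
 (v\ \pt_{\sigma_1}\dots\pt_{\sigma_n}).t
\end{align*}
The values given to $z$ and $\nm{succ}$ in the introduction are the points of
their skeletons. By Lemma~\ref{lem:conn}, for all index terms $\vec v$,
\begin{equation}\label{eq:pt}
\begin{split}
(\pt_\sigma\,\vec v).s\text{ holds}\iff{}&
\text{some }(\vec\sigma;t)\in\sigma\text{ with }t\le s\\
&\text{is such that every }\test_{\sigma_i}v_i\text{ holds.}
\end{split}
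\end{equation}

We also define, by recursion on $\alpha$, when an index term $v:V_\alpha$
\emph{satisfies} $\sigma$. We write $v\models\sigma$ if $(v\,\vec v).s$ holds
for every clause $(\vec\sigma;t)\in\sigma$, every $s\ge t$, and all index
terms $v_i\models\sigma_i$.

\begin{lem}[Points and Tests]\label{lem:pt}
We have $\pt_\sigma\models\sigma$. If $v\models\sigma$, then $\test_\sigma v$
holds.
\end{lem}

\begin{proof}
By simultaneous induction on $\alpha$. Let $(\vec\sigma;t)\in\sigma$. If
$v_i\models\sigma_i$ for all $i$, then every $\test_{\sigma_i}v_i$ holds, so
$(\pt_\sigma\vec v).s$ holds for $s\ge t$ by \eqref{eq:pt}. For the second
claim, $\pt_{\sigma_i}\models\sigma_i$ for all $i$, so the conjunct of
$\test_\sigma v$ belonging to this clause holds.
\end{proof}

An \emph{environment} $\rho$ assigns to each variable of simple type $\alpha$
an index term of type $V_\alpha$. We extend it to constants by
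$\rho(c)=\pt_{|c|}$. The value of a term is
\[
\den h\rho=\rho(h),\qquad \den{R\,N}\rho=(\den R\rho)\,(\den N\rho),\qquad
\den{\lambda x.N}\rho=\lambda\dot x.\,\den N(\rho,x\mapsto\dot x),
\]
where $h$ is a variable or constant and $\dot x$ is a fresh index variable.
We write $\rho\models\gamma$ if $\rho(x)\models\gamma(x)$ for all variables
$x$. The same then holds for constants, by Lemma~\ref{lem:pt}. Let
$\pt_\gamma$ be the environment $x\mapsto\pt_{\gamma(x)}$.

\begin{thm}[Values Determine Sorts]\label{thm:values}
For a canonical term $N$ of simple type $\alpha$ and a skeleton $\sigma$ over
$\alpha$, the following are equivalent:
\begin{enumerate}
\item $\gamma\vdash N:\sigma$;
\item $\den N\rho\models\sigma$ for every $\rho\models\gamma$;
\item $\test_\sigma(\den N\pt_\gamma)$ holds.
\end{enumerate}
\end{thm}

\begin{proof}
Write $N=\lambda\vec x.\,h\,N_1\dots N_m$. For a clause
$(\vec\sigma;t)\in\sigma$, let $\gamma'=\gamma,\vec x{:}\vec\sigma$.

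(1)$\Rightarrow$(2), by induction on $N$. Let $(\vec\sigma;t)\in\sigma$,
$s\ge t$ and $v_i\models\sigma_i$. Put $\rho'=\rho,\vec x\mapsto\vec v$, so
that $\rho'\models\gamma'$ and
\[
(\den N\rho)\,\vec v=\rho'(h)\,(\den{N_1}\rho')\dots(\den{N_m}\rho').
\]
By (1) there is $(\vec\tau;t')\in\gamma'(h)$ with $t'\le t$ and
$\gamma'\vdash N_j:\tau_j$. By induction $\den{N_j}\rho'\models\tau_j$. Since
$\rho'(h)\models\gamma'(h)$ and $t'\le s$, the condition
$((\den N\rho)\,\vec v).s$ holds.

(2)$\Rightarrow$(3) is Lemma~\ref{lem:pt}.

(3)$\Rightarrow$(1), by induction on $N$. For $(\vec\sigma;t)\in\sigma$, the
corresponding conjunct of the test is
\[
\bigl(\pt_{\gamma'(h)}\,(\den{N_1}\pt_{\gamma'})\dots(\den{N_m}\pt_{\gamma'})\bigr).t.
\]
It holds, so by \eqref{eq:pt} there is $(\vec\tau;t')\in\gamma'(h)$ with
$t'\le t$ such that every $\test_{\tau_j}(\den{N_j}\pt_{\gamma'})$ holds. By
induction $\gamma'\vdash N_j:\tau_j$.
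\end{proof}

\subsection{Generic Values}

To interpret a variable that may be substituted for, we would like a most
general value satisfying its skeleton. Call a skeleton \emph{flat} if, in
each of its clauses $(\vec\sigma;t)$, all the $\sigma_i$ are empty. Call it
\emph{shallow} if, in each clause, all the $\sigma_i$ are flat. We apply
these words to a sort when they apply to its skeleton, and to a context when
they apply to all its sorts.

Every sort refining an atomic type is flat. Every sort refining a first-order
type $\Pi x_1{:}P_1\dots\Pi x_n{:}P_n.\,P$ is therefore shallow. For example,
the sorts of $\nm{succ}$ and $\nm{or}$ are shallow but not flat, and
$(t\to t)\to t\to t$ is not shallow.

\begin{lem}[Generic Values]\label{lem:gen}
For every shallow $\sigma$ over $\alpha$ there are an index type $G_\sigma$
and a closed index term $\gen_\sigma:G_\sigma\to V_\alpha$ such that
\[
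v\models\sigma\iff v=\gen_\sigma u\text{ for some index term }u.
\]
The term $u$ can be chosen with no free variables beyond those of $v$. If
$\sigma$ is flat, $u$ is unique.
\end{lem}

\begin{proof}
Let $\alpha=\alpha_1\to\dots\to\alpha_n\to a$. The canonical form of a value
$v:V_\alpha$ is $\lambda f_1\dots\lambda f_n.\,\lambda\vec w.\,E_0$, with one
variable $w_s$ for each $s\rf a$ and with $E_0:o$.

\emph{Flat skeletons.} Let $\up\sigma$ be the set of all $s$ that are above
the result of some clause of $\sigma$. Define
\[
\gen_\sigma\,g=\lambda\vec f.\,\lambda\vec w.\ g\ \vec f\ (w_s)_{s\notin\up\sigma}.
\]
Clearly $\gen_\sigma u\models\sigma$ for all $u$. Conversely, let
$v\models\sigma$. Variables satisfy the empty skeleton, so we may apply $v$
to $\vec f$. It follows that $E_0$ contains no $w_s$ with $s\in\up\sigma$.
Hence $v=\gen_\sigma u$ for
$u=\lambda\vec f.\,\lambda(w_s)_{s\notin\up\sigma}.\,E_0$. This $u$ is unique,
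as one sees by applying both sides to fresh variables.

\emph{Other shallow skeletons.} Let $a_i$ be the family in which $\alpha_i$
ends. A \emph{position} is a pair $(i,r)$ with $r\rf a_i$. Each occurrence of
$f_i$ in $E_0$ heads a term $f_i\,\vec e\ (b_r)_{r\rf a_i}$, and we call
$b_r:o$ an \emph{$(i,r)$-argument}. The \emph{guards} of a clause
$(\vec\sigma;t)$ are the positions $(i,r)$ with $r\in\up\sigma_i$. A set $J$
of positions \emph{releases} $s$ if it contains a guard of every clause of
$\sigma$ whose result is $\le s$.

By downward recursion on $J$, define a list $L_J$ of index terms with free
variables among $\vec f,\vec w$. It consists of the $w_s$ such that $J$
releases $s$, followed by the terms
\[
\varphi^J_i=\lambda\vec e.\,\lambda(k_r)_{r\rf a_i}.\ f_i\,\vec e\ (b_r)_{r\rf a_i}
\quad(1\le i\le n),\qquad
b_r=\begin{cases}k_r\,L_{J\cup\{(i,r)\}}&\text{if }(i,r)\notin J,\\
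k_r&\text{if }(i,r)\in J.\end{cases}
\]
Here each $k_r$ has the index type that gives $b_r$ type $o$. Set
$\gen_\sigma\,g=\lambda\vec f.\,\lambda\vec w.\ g\,L_\emptyset$.

We first show $\gen_\sigma u\models\sigma$. Fix a clause $(\vec\sigma;t)$, a
constant $s\ge t$, and values $v_i\models\sigma_i$. By the flat case, $v_i$
discards its $(i,r)$-argument whenever $(i,r)$ is a guard of this clause. We
claim that if $J$ contains no such guard, then the normal forms of
$[\vec v/\vec f]L_J$ do not contain $w_s$. Indeed, $J$ does not release $s$,
so $w_s$ is not a member of the list. In $\varphi_i^J$, each $b_r$ is either
discarded, or is a variable, or involves $L_{J\cup\{(i,r)\}}$ with $(i,r)$
not a guard. The claim follows by downward induction on $J$. Its instance
$J=\emptyset$ shows that $(\gen_\sigma u\,\vec v).s$ holds.

Conversely, let $v\models\sigma$. Take an occurrence of $w_s$ in $E_0$, and
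let $J$ be the set of positions $(i,r)$ such that it lies inside some
$(i,r)$-argument. Then $J$ releases $s$. To see this, take a clause
$(\vec\sigma;t)$ with $t\le s$, and substitute $\gen_{\sigma_i}g_i$ for each
$f_i$, with $g_i$ fresh. Normalizing renames $f_i$ to $g_i$ and deletes
exactly the arguments at the guards of the clause. Since $v\models\sigma$,
our occurrence must be deleted, so $J$ contains a guard.

Now rewrite $E_0$ from the root downward, recording the positions passed. For
a subterm $E$ reached with the set $J$, we define a term $E^J$ over a list
$\vec\ell$ of fresh variables having the types of $L_J$. Replace $w_s$ by its
variable in $\vec\ell$, which exists by the previous paragraph. Replace
$f_i\,\vec e\ (b_r)_r$ by the variable for $\varphi_i^J$ applied to
$\vec e^{\,J}$ and $(k_r)_r$, where
\[
k_r=\lambda\vec\ell'.\,b_r^{J\cup\{(i,r)\}}\ \text{ if }(i,r)\notin J,
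\qquad k_r=b_r^J\ \text{ if }(i,r)\in J,
\]
and $\vec\ell'$ is the list of variables for $L_{J\cup\{(i,r)\}}$. All other
constructs are kept. Induction on $E$ gives $[L_J/\vec\ell\,]E^J=E$. Hence
$v=\gen_\sigma(\lambda\vec\ell.\,E_0^\emptyset)$.
\end{proof}

The hypothesis of shallowness cannot be dropped. Take $\iota$ with the single
sort constant $t$, so that $V_\iota=o\to o$. Every Church numeral has the
sort $(t\to t)\to t\to t$, and the $m$-th has the value
$\lambda h.\lambda f.\,h^m f$.

\begin{prop}[No Generic Iterator]\label{prop:iter}
No index term satisfying $|(t\to t)\to t\to t|$ has all the terms
$\lambda h.\lambda f.\,h^m f$ as substitution instances.
\end{prop}

\begin{proof}
Let $v=\lambda h.\lambda f.\lambda w.\,E_0$ be canonical and satisfy this
skeleton, and let $d$ be the size of $E_0$. For a fresh variable $q$, the term
$H=\lambda f'.\lambda z.\,q\,f'\,(f'z)$ satisfies $|t\to t|$. Write $E^\circ$
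for the normal form of $[H/h,\ (\lambda z.\star)/f]E$. Then $w$ does not occur
in $E_0^\circ$, and
\[
(f\,b)^\circ=\star,\qquad
(h\,(\lambda z.E)\,b)^\circ=q\,(\lambda z.E^\circ)\,([b^\circ/z]E^\circ).
\]
In each subterm $h\,(\lambda z.E)\,b$ of $E_0$ for which $z$ does not occur
in $E^\circ$, label $h$ with the size of $E$. Say that a variable is
\emph{hidden below $j$} in a term if each of its occurrences lies in an
argument of $f$, or in the second argument of an $h$ with label less than
$j$. By induction using the two equations, a variable of type $o$ is absent
from $E^\circ$ only if all its occurrences in $E$ lie in arguments of $f$ or
in second arguments of labelled occurrences of $h$. Therefore:
\begin{enumerate}
\item $w$ is hidden below $d+1$ in $E_0$;
\item in each subterm $h\,(\lambda z.E)\,b$ with label $j$, the variable $z$
is hidden below $j$ in $E$.
\end{enumerate}
Both properties survive substitution for the free variables of $v$. They also
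survive $\beta$-reduction, with labels copied: an application that hides an
occurrence inside a redex either encloses the redex or is copied together
with that occurrence.

The canonical body of $\lambda h.\lambda f.\,h^m f$ is $T_m(w)$, where
$T_0(y)=f\,y$ and $T_{j+1}(y)=h\,(\lambda z.T_j(z))\,y$. If this term is an
instance of $v$, the two properties force its $m$ occurrences of $h$ to carry
strictly decreasing labels between $1$ and $d$. So $m\le d$.
\end{proof}

\section{Interpretation}\label{sec:interp}

\subsection{Overview}

We now express the relation between a term and its value in LF. The signature
$\wh\Sigma$ begins with $\Sigma^*$ and six fixed declarations:
\[
\begin{array}{lll}
o:\type. & \star:o. & (\cdot):o\to o\to o.\\
\vac:(o\to o)\to\type.\quad & \vaci:\Pi u{:}o.\ \vac\,(\lambda w.u).\quad &
\ans:\type.
\end{array}
\]
Next, for each family $a:\Pi\vec y{:}\vec B.\,\type$, it declares
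\[
\val_a:\Pi\vec y{:}\vec B.\ a\,\vec y\to V_a\to\type.
\]
These families extend to all types of $\Sigma^*$ by
\begin{align*}
\Val_{a\,\vec M}(N,v)&=\val_a\,\vec M\,N\,v,\\
\Val_{\Pi x:A.B}(N,v)&=\Pi x{:}A.\ \Pi\dot x{:}V_A.\
 \Pi\wh x{:}\Val_A(x,\dot x).\ \Val_B(N\,x,\ v\,\dot x).
\end{align*}
Finally, for each constant $c:A$, it declares
\[
\wh c:\Val_A(c,\pt_{|c|}).
\]
By induction on $A$, the type $\Val_A(N,v)$ is well formed when $N$ has type
$A$ and $v$ has type $V_A$, and it commutes with substitution in $A$, $N$ and
$v$. In particular $\wh\Sigma$ is a well-formed LF signature. No type depends
on a proof variable $\wh x$.

Let $\rho$ be an environment for $\Gamma$ whose terms are typed in a context
$\Xi$ of index variables; we regard $\Xi$ as part of $\rho$. Define
\[
\wh\Gamma_\rho=\Gamma^*,\ \Xi,\ \bigl(\wh x:\Val_A(x,\rho(x))\bigr)_{x:A\in\Gamma^*}.
\]
The environment is \emph{valid} if $\rho\models|\Gamma|$. The \emph{standard}
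environment $\rho_\Gamma$ is defined for $x\hs S\rf A$ in $\Gamma$ by
\[
\rho_\Gamma(x)=\begin{cases}\gen_{|S|}\,g_x&\text{if $S$ is shallow,}\\
\pt_{|S|}&\text{otherwise,}\end{cases}
\]
where the variables $g_x:G_{|S|}$ make up $\Xi$. We write $\wh\Gamma$ for
$\wh\Gamma_{\rho_\Gamma}$.

The translation of terms is defined on the terms themselves, without
reference to a sorting derivation:
\[
h^\rho=\wh h,\qquad (R\,N)^\rho=R^\rho\ N\ (\den N\rho)\ N^\rho,\qquad
(\lambda x.N)^\rho=\lambda x.\lambda\dot x.\lambda\wh x.\,N^{\rho,x\mapsto\dot x}.
\]
The predicate for $S\rf A$ says that a term has a value passing the test for
$S$. We use the answer type $\ans$ to package this as a single type:
\begin{align*}
\wh S(N)&=\bigl(\Pi v{:}V_A.\ \Val_A(N,v)\to\vac\,(\test_{|S|}v)\to\ans\bigr)\to\ans,\\
\cert^\rho_S(N)&=\lambda k.\ k\ (\den N\rho)\ N^\rho\
 \bigl(\vaci\ (\test_{|S|}\,(\den N\rho)\,\star)\bigr).
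\end{align*}
The candidate proof $\cert^\rho_S(N)$ is defined for every well-typed $N$. In
the standard environment, we will see that it type-checks exactly when $N$
has sort $S$.

\subsection{Correctness}

Three lemmas prepare the main theorem. The first says that the new
declarations add no terms to the old types or to the index types.

\begin{lem}[Separation]\label{lem:sep}
Let $M$ be a canonical term of type $B$ over $\wh\Sigma$, in the context
$\wh\Gamma_\rho$ possibly extended by a variable $k$ whose type ends in
$\ans$.
\begin{enumerate}
\item If $B$ is a type over $\Sigma^*$ and $\Gamma^*$, then $M$ is a term of
type $B$ over $\Sigma^*$ and $\Gamma^*$.
\item If $B$ is an index type, then $M$ is an index term over $\Xi$.
\item If $B$ does not mention $\ans$, then $k$ does not occur in $M$.
\end{enumerate}
\end{lem}

\begin{proof}
By induction on $M$, adding its bound variables to the appropriate part of
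the context. The type of the head of $M$ ends in the same family as $B$. In
(1) the head is thus a constant of $\Sigma^*$ or a variable of $\Gamma^*$.
Its argument types, taken from left to right, are again types over $\Sigma^*$
and $\Gamma^*$. In (2) the head is $\star$, $(\cdot)$ or an index variable,
and its arguments have index types. In (3) the head is not $k$, and no other
head has a type mentioning $\ans$.
\end{proof}

\begin{lem}[Unique Values]\label{lem:val}
Suppose $\Gamma^*\vdash N\chk A$. Let $\rho$ be any environment over $\Xi$,
and let $v:V_A$ be an index term over $\Xi$. Then
\[
\wh\Gamma_\rho\vdash D\chk\Val_A(N,v)\iff v=\den N\rho\text{ and }D=N^\rho.
\]
\end{lem}

\begin{proof}
By induction on $N$. The statement depends on $\Gamma$ only through
$\Gamma^*$.

Suppose $A=\Pi x{:}A_1.\,A_2$ and $N=\lambda x.N'$. The inhabitants are the
terms $\lambda x.\lambda\dot x.\lambda\wh x.\,D'$ with $D'$ of type
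$\Val_{A_2}(N',v\,\dot x)$. Up to exchange, the context of $D'$ is the
translation of $\Gamma^*,x{:}A_1$ under $\rho'=\rho,x\mapsto\dot x$. By
induction, $D'$ has this type iff $v\,\dot x=\den{N'}\rho'$ and
$D'=N'^{\rho'}$. Since $\dot x$ is fresh, the first equation is equivalent to
$v=\den N\rho$.

Suppose $A$ is atomic and $N=h\,N_1\dots N_m$. The only heads whose types end
in a family $\val_a$ are the $\wh{h'}$, where $h':\Pi\vec y{:}\vec B.\,P$ is
a constant of $\Sigma^*$ or a variable of $\Gamma^*$. So an inhabitant has
the form
\[
D=\wh{h'}\ M_1\,v_1\,D_1\ \dots\ M_l\,v_l\,D_l.
\]
Write $B_j'=[M_1/y_1,\dots,M_{j-1}/y_{j-1}]B_j$. By the typing rules and
Lemma~\ref{lem:sep}, this term has the required type iff the following
conditions are met:
\begin{enumerate}
\item $\Gamma^*\vdash M_j\chk B_j'$, and $v_j:V_{B_j}$ is an index term over
$\Xi$, for all $j$;
\item $\wh\Gamma_\rho\vdash D_j\chk\Val_{B_j'}(M_j,v_j)$ for all $j$;
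\item $[\vec M/\vec y]P=A$, \ $h'\,\vec M=N$, \ and \ $\rho(h')\,\vec v=v$.
\end{enumerate}
Both sides of $h'\,\vec M=N$ are canonical, so this equation forces $h'=h$,
$l=m$ and $M_j=N_j$. By induction, (2) then says exactly that
$v_j=\den{N_j}\rho$ and $D_j=N_j^\rho$. Thus $D=N^\rho$, and the last
equation of (3) reads $v=\den N\rho$. Conversely, if $v=\den N\rho$, these
choices meet all three conditions, because $N$ has type $A$.
\end{proof}

\begin{lem}[Standard Environment]\label{lem:std}
The environment $\rho_\Gamma$ is valid. If $\Gamma^*\vdash N\chk A$ and
$S\rf A$, the following are equivalent:
\begin{enumerate}
\item $\Gamma\vdash N\chk S$;
\item $\den N\rho\models|S|$ for every valid $\rho$;
\item $\test_{|S|}(\den N\rho_\Gamma)$ holds.
\end{enumerate}
\end{lem}

\begin{proof}
Validity follows from Lemmas~\ref{lem:pt} and~\ref{lem:gen}.
Lemma~\ref{lem:skel} and Theorem~\ref{thm:values} give (1)$\Rightarrow$(2),
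and Lemma~\ref{lem:pt} gives (2)$\Rightarrow$(3). For (3)$\Rightarrow$(1),
recall that $\pt_\sigma\models\sigma$. By Lemma~\ref{lem:gen}, the
environment $\pt_{|\Gamma|}$ is therefore obtained from $\rho_\Gamma$ by
substituting for the $g_x$. A condition that holds continues to hold under
substitution, so $\test_{|S|}(\den N\pt_{|\Gamma|})$ holds. Apply
Theorem~\ref{thm:values} and Lemma~\ref{lem:skel}.
\end{proof}

\begin{thm}[Soundness, Completeness and Uniqueness]\label{thm:main}
Suppose $\Gamma^*\vdash N\chk A$ and $S\rf A$. For every environment $\rho$,
$\wh S(N)$ is a well-formed LF type over $\wh\Sigma$ and $\wh\Gamma_\rho$.
Moreover:
\begin{enumerate}
\item If $\Gamma\vdash N\chk S$ and $\rho$ is valid, then
$\wh\Gamma_\rho\vdash\cert_S^\rho(N)\chk\wh S(N)$.
\item If $\wh S(N)$ has any inhabitant in $\wh\Gamma$, then
$\Gamma\vdash N\chk S$.
\item Every inhabitant of $\wh S(N)$ in $\wh\Gamma_\rho$ equals
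$\cert_S^\rho(N)$.
\end{enumerate}
In particular, $\wh S(N)$ has exactly one inhabitant in $\wh\Gamma$ if $N$
has sort $S$, and none otherwise.
\end{thm}

\begin{proof}
Well-formedness follows from that of $\Val_A(N,v)$. An inhabitant has the
form $\lambda k.E$ with $E$ of type $\ans$. The only possible head of $E$ is
$k$, so $E=k\ v\ D\ q$. By Lemma~\ref{lem:sep}, $v$ is an index term over
$\Xi$, and $k$ occurs in neither $D$ nor $q$. By Lemma~\ref{lem:val}, $D$ is
well typed exactly when $v=\den N\rho$ and $D=N^\rho$.

The only possible head of $q$ is $\vaci$. So $q=\vaci\ u$, and $q$ is well
typed exactly when $u$ is an index term with $\test_{|S|}v=\lambda w.u$. Such
a $u$ exists iff the condition $\test_{|S|}v$ holds, and then
$u=\test_{|S|}v\,\star$.

Thus $\wh S(N)$ is inhabited in $\wh\Gamma_\rho$ iff
$\test_{|S|}(\den N\rho)$ holds, and its only inhabitant is then
$\cert^\rho_S(N)$. This proves (3). Clauses (1) and (2) follow from
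Lemmas~\ref{lem:std} and~\ref{lem:pt}.
\end{proof}

Since proofs are unique, we can form subset types without hiding anything.
Define
\[
\Sub_S=\bigl(\Pi x{:}A.\ \Pi v{:}V_A.\ \Val_A(x,v)\to\vac\,(\test_{|S|}v)\to\ans\bigr)\to\ans,
\]
and let $\pack^\rho_S(N)$ be $\cert_S^\rho(N)$ with $N$ inserted as the first
argument of $k$.

\begin{cor}[Subset Types]\label{cor:subset}
The map $N\mapsto\pack_S^{\rho_\Gamma}(N)$ is a bijection from the terms of
sort $S$ in $\Gamma$ to the inhabitants of $\Sub_S$ in $\wh\Gamma$.
\end{cor}

\begin{proof}
In any $\wh\Gamma_\rho$, an inhabitant has the form
$\lambda k.\,k\ N\ v\ D\ q$. By Lemma~\ref{lem:sep},
$\Gamma^*\vdash N\chk A$. The remaining arguments are analyzed as in the
proof of Theorem~\ref{thm:main}. So the inhabitants are exactly the terms
$\pack^\rho_S(N)$ for which $\wh S(N)$ is inhabited. Now take
$\rho=\rho_\Gamma$.
\end{proof}

\subsection{Substitution}

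Adequacy also asks that the bijection respect substitution. We first describe
all LF substitutions between translated contexts.

\begin{lem}[Translated Substitutions]\label{lem:subst}
Let $\rho$ be an environment for $\Gamma$ over $\Xi$, and $\delta$ an
environment for $\Delta$ over $\Xi'$. The LF substitutions
$\wh\Gamma_\rho\vdash\theta':\wh\Delta_\delta$ are exactly those consisting of
\begin{enumerate}
\item an LF substitution $\Gamma^*\vdash\theta:\Delta^*$ over $\Sigma^*$;
\item a substitution $\Xi\vdash\kappa:\Xi'$ of index terms with
$\delta(y)\kappa=\den{\theta(y)}\rho$ for every $y$ in $\Delta$;
\item the assignments $\wh y\mapsto\theta(y)^\rho$.
\end{enumerate}
\end{lem}

\begin{proof}
By Lemma~\ref{lem:sep}, the components of $\theta'$ on $\Delta^*$ and on
$\Xi'$ are substitutions $\theta$ and $\kappa$ of the stated kinds. For
$y:A$ in $\Delta^*$, the component at $\wh y$ must have type
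$\Val_{A\theta}(\theta(y),\delta(y)\kappa)$. Apply Lemma~\ref{lem:val}.
\end{proof}

\begin{thm}[Compositionality]\label{thm:comp}
An LFR substitution $\Gamma\vdash\theta:\Delta$ extends to an LF substitution
$\wh\Gamma_\rho\vdash\wh\theta:\wh\Delta_\delta$ in each of the following
cases.
\begin{enumerate}
\item The environment $\rho$ is valid, and $\delta(y)=\den{\theta(y)}\rho$
for all $y$. This $\delta$ is valid.
\item The environments are $\rho=\rho_\Gamma$ and $\delta=\rho_\Delta$, and
$\theta$ maps each variable whose sort is not shallow to a variable with the
same skeleton.
\end{enumerate}
In both cases, every $N$ of sort $S$ in $\Delta$ satisfies
\[
\cert_S^\delta(N)\,\wh\theta=\cert_{S\theta}^\rho(N\theta),\qquad
\pack_S^\delta(N)\,\wh\theta=\pack_{S\theta}^\rho(N\theta).
\]
\end{thm}

\begin{proof}
For each $y\hs T\rf B$ in $\Delta$, Lemma~\ref{lem:std} gives
$\den{\theta(y)}\rho\models|T\theta|=|T|$. In case (1) this shows that
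$\delta$ is valid, and Lemma~\ref{lem:subst} applies with $\kappa$ the
identity. In case (2), if $T$ is shallow, Lemma~\ref{lem:gen} gives $u_y$
over $\Xi$ with $\den{\theta(y)}\rho=\gen_{|T|}u_y$, and we put
$\kappa(g_y)=u_y$. If $T$ is not shallow, then $\den{\theta(y)}\rho$ and
$\delta(y)$ are both the closed term $\pt_{|T|}$. So Lemma~\ref{lem:subst}
applies again.

By Theorem~\ref{thm:main}(1) and substitution in LF, the term
$\cert_S^\delta(N)\,\wh\theta$ inhabits
$\wh S(N)\,\wh\theta=\wh{S\theta}(N\theta)$ in $\wh\Gamma_\rho$. The first
equation follows by Theorem~\ref{thm:main}(3). The second follows by
inserting the argument $N\theta$ on both sides.
\end{proof}

Case (2) covers substitution for a single variable of shallow sort in an
arbitrary context. Consequently, an adequate LFR representation in which the
substitutable variables have shallow sorts yields an adequate LF
representation, by composition with $\pack$.

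For the remaining sorts, the varying environment of case (1) cannot in
general be avoided in our interpretation. Let $\Delta$ consist of one
variable of sort $(t\to t)\to t\to t$. By Lemma~\ref{lem:subst} and
Proposition~\ref{prop:iter}, no single valid $\delta$ allows the
substitutions of all Church numerals to be extended.

For flat contexts we obtain more: LF has exactly the substitutions that LFR
has.

\begin{thm}[Embedding]\label{thm:embed}
Let $\Gamma$ be any context and $\Delta$ a flat context. Restriction to
$\Delta^*$ is a bijection from the LF substitutions
$\wh\Gamma\vdash\theta':\wh\Delta$ to the LFR substitutions
$\Gamma\vdash\theta:\Delta$. Consequently $\Gamma\mapsto\wh\Gamma$ extends to
a full and faithful functor from the category of flat LFR contexts over
$\Sigma$ to the category of LF contexts over $\wh\Sigma$.
\end{thm}

\begin{proof}
Decompose $\theta'$ as in Lemma~\ref{lem:subst}. For $y\hs T\rf B$ in
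$\Delta$, we have
\[
\den{\theta(y)}\rho_\Gamma=\gen_{|T|}\,\kappa(g_y).
\]
The right side satisfies $|T|=|T\theta|$ by Lemma~\ref{lem:gen}, so it passes
the test by Lemma~\ref{lem:pt}. Lemma~\ref{lem:std} gives
$\Gamma\vdash\theta(y)\chk T\theta$. Hence $\theta$ is an LFR substitution.

Since $T$ is flat, the displayed equation determines $\kappa(g_y)$. So
$\theta$ determines $\theta'$, and restriction is injective. It is surjective
by Theorem~\ref{thm:comp}(2). Restriction preserves identities, and it
preserves composition because the terms $\theta(y)$ mention only variables of
$\Gamma^*$. Its inverse therefore preserves both as well.
\end{proof}

In particular, subsorting needs no coercion constants. If $t\le s$ for sort
constants refining a non-dependent type, passing from $x\hs t$ to $x\hs s$
leaves $x$ and $\wh x$ unchanged. It instantiates $g_x$ by a function that
ignores the additional arguments.

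\subsection{Dependent Base Sorts}\label{sec:formation}

The interpretation of \cite{LP10} also expresses the well-formedness of a
dependent sort, by a \emph{formation family}. Proofs of these families are
the ones that it makes irrelevant. Our predicates never take such proofs as
arguments, but formation can still be expressed, as an instance of
Theorem~\ref{thm:main}.

A sort constant $s\rf a$ with $a:K$ is declared with a \emph{class} $L$.
Classes are built like sorts, with the symbol $\mathsf{sort}$ in result
position. The sort $s\,\vec M$ is well formed when it synthesizes the class
$\mathsf{sort}$, by rules that copy $\Pi$-E and $\wedge$-E.

Extend $\Sigma$ by a new type $\nm{wf}$ and a sort $\nm{ok}\rf\nm{wf}$. For
each original sort constant $s$, add a constant $c_s$. Its type is $K$ with
$\nm{wf}$ for $\type$, and its sort is $L$ with $\nm{ok}$ for
$\mathsf{sort}$.

\begin{cor}[Formation]
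Let $a\,\vec M$ be a well-formed type in $\Gamma^*$, and let $s\rf a$. In the
interpretation of the extended signature, $\wh{\nm{ok}}(c_s\,\vec M)$ has
exactly one inhabitant in $\wh\Gamma$ if $\Gamma\vdash s\,\vec M\rf a\,\vec M$,
and none otherwise.
\end{cor}

\begin{proof}
The derivations of a class for $s\,\vec M$ correspond rule by rule to the
derivations of a sort for $c_s\,\vec M$. The new declarations do not affect
the sorts of the $M_i$. So $s\,\vec M$ is well formed iff
$\Gamma\vdash c_s\,\vec M\chk\nm{ok}$. Apply Theorem~\ref{thm:main}.
\end{proof}

\section{Conclusion}\label{sec:concl}

Every LFR sort is in bijection with a type of pure LF. The equations that
proof irrelevance would supply are replaced by $\beta$-reductions that
discard an argument, and LF type checking of a single candidate proof decides
whether a well-typed term has a given sort.

The interpretation has costs. Canonical values can be very large, and we make
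no claim of efficiency. The translation also depends on the whole signature,
since declaring a new refinement of $a$ changes $V_a$, whereas the
translation of \cite{LP10} proceeds one declaration at a time. The practical
case made there for primitive refinement types is therefore unaffected.

The bijection on terms holds for all contexts, but we have proved the full
and faithful embedding only for flat ones. Proposition~\ref{prop:iter} limits
our choice of values and says nothing about other choices. We leave open
whether some interpretation embeds all LFR contexts fully and faithfully in
LF.

\end{document}
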